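\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Natural gradient descent through statistical whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whitened Momentum method of Parshakova, Gower and Orenstein multiplies momentum by the inverse square root of a moving estimate of the gradient covariance $\Sigma$. It was designed to approximate the preconditioner $\Sigma^{-1/2}$. We prove that in high dimension it applies $\Sigma^{-1}$ instead. Let $d$ be the dimension, $\beta$ the discount and $\kappa$ the condition number of $\Sigma$. For every $\Sigma$, the expected step agrees with a multiple of the natural gradient, up to a small relative error, in all but $O(\log(\kappa d)/(1-\beta))$ eigendirections. There are no exceptional directions when $\Sigma^{-1}$ has large effective rank. In that case we also analyze the optimizer itself, with its moving iterates. After a burn-in, and up to logarithms, it attains the rates of natural gradient descent with known $\Sigma$. These are $\sqrt{d/T}$ on nonconvex losses that are smooth relative to $\Sigma$, and the minimax rate $d/T$ under a Polyak--\L{}ojasiewicz condition. The dependence on $\kappa$ is polylogarithmic, whereas whitening with the \emph{true} covariance needs $\Omega(\kappa^{1/4})$ steps under every schedule of learning rates and momentum. The upper bounds hold for Gaussian noise and for heavy-tailed scale mixtures, including multivariate Cauchy noise.
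\end{abstract}

\section{Introduction}

We study what an optimizer does when it whitens with an estimated covariance. Let $\ell$ be a loss on $\R^d$, and let $g_t$ be a stochastic gradient at $w_t$ with covariance $\Sigma$. By fitting a Gaussian model to the gradients online, Parshakova, Gower and Orenstein~\cite{pgo} obtain the estimates
\begin{equation}\label{eq:estimates}
\hat m_t=\beta\hat m_{t-1}+(1-\beta)g_t,\qquad
\hat\Sigma_t=\beta\hat\Sigma_{t-1}+\beta(1-\beta)(g_t-\hat m_{t-1})(g_t-\hat m_{t-1})^\top .
\end{equation}
Their \emph{Whitened Momentum} method, written here with an optional stabilizer $\eps\ge0$, is
\begin{equation}\label{eq:method}
w_{t+1}=w_t-\eta_t(\hat\Sigma_t+\eps I)^{-1/2}\hat m_t .
\end{equation}
Its structured approximations are variants of Adam and Shampoo. The evidence for~\eqref{eq:method} in~\cite{pgo} is mainly experimental. The authors ask for a theory on classes of functions, and they question the Gaussian model, since language model gradients have heavy tails.

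The obvious route to a theory is to show that $\hat\Sigma_t\approx\Sigma$ and then analyze the direction $\Sigma^{-1/2}\nabla\ell$. This requires the memory $1/(1-\beta)$ to exceed $d$, while typical memories are 10 or 20. It also limits what can be proved. If $\Sigma$ equals the Hessian, as it does at the optimum of a well-specified likelihood, whitening only reduces the condition number from $\kappa$ to $\sqrt\kappa$. Removing it takes the \emph{natural gradient} $\Sigma^{-1}\nabla\ell$~\cite{amari,tonga}.

We show that a short memory supplies the missing factor $\Sigma^{-1/2}$. To see why, note that the geometric weights in~\eqref{eq:estimates} make $\hat\Sigma_t$ extremely small in the few directions orthogonal to the recent gradient differences. Thus $\hat\Sigma_t^{-1}$ is nearly of low rank. Pretend that it is a multiple of $vv^\top$. By symmetry $v=\Sigma^{-1/2}\theta$, with $\theta$ uniform on the sphere. A square root merely rescales a matrix of rank one:
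\[
(vv^\top)^{1/2}=\frac{vv^\top}{\|v\|},\qquad\text{while}\qquad \E[vv^\top]=\frac1d\,\Sigma^{-1}.
\]
If $\|v\|$ concentrates, the mean of $\hat\Sigma_t^{-1/2}$ is therefore close to a multiple of $\Sigma^{-1}$.

Section~\ref{sec:model} gives our noise model, which allows heavy tails. In Section~\ref{sec:mean} we turn the above heuristic into a theorem for arbitrary spectra, with or without a stabilizer, and we locate the memory at which the exponent changes.

A good expected step does not yet make a good optimizer. Each step lies close to a small random subspace, depends on about $d$ past gradients, and changes the gradients that follow. In Section~\ref{sec:convergence} we control these effects and prove that~\eqref{eq:method} converges as fast as natural gradient descent with known $\Sigma$, up to logarithms and a burn-in. We also prove that exact whitening cannot do so. The estimation error in $\hat\Sigma_t$ is what makes the method fast.

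\paragraph{Background.}
Adam was introduced with an appeal to the natural gradient~\cite{adam}. A standard objection is that the exponent is wrong~\cite{balles,staib}, and the exponent is also one of the ways in which~\cite{pgo} distinguishes whitening from Fisher preconditioning. Recent work studies the finite-sample bias of inverse-root preconditioners as an error to be corrected~\cite{nayak,liu}. The closest mathematical result is that of Derezi\'nski et al.~\cite{dllm}, who show that the expected projection onto the orthogonal complement of a Gaussian sketch is close to a ridge resolvent. To our knowledge, the change of exponent for~\eqref{eq:method} and its convergence rates are new. Appendix~\ref{app:background} discusses further related work.

\section{An elliptical model for the gradients}\label{sec:model}

Fix $\Sigma\succ0$, with eigenvalues $\sigma_1\le\dots\le\sigma_d$ and $\kappa=\sigma_d/\sigma_1$. We assume that
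\begin{equation}\label{eq:noise}
g_t=\nabla\ell(w_t)+\rho_t\Sigma^{1/2}\zeta_t,\qquad
\E\exp\bigl(\rho_t^{-2}/M\bigr)\le2,\qquad \E\rho_t^{1/M}\le2,
\end{equation}
for some $M\ge1$. The $\zeta_t\sim\mathcal N(0,I)$ and the scales $\rho_t>0$ are two independent i.i.d.\ sequences. Taking $\rho_t=1$ gives the Gaussian model of~\cite{pgo} with a fixed covariance. Every multivariate Student law also satisfies~\eqref{eq:noise}, so the noise need not have a variance or even a mean. In that case $\Sigma$ is its scatter matrix. The symbols $c,C,c_0,C_1,\dots$ denote positive constants depending only on $M$, and $c,C$ may change from line to line.

Throughout, $\beta\in[1/2,1)$, and we call $k=1/(1-\beta)$ the \emph{memory}. Note that $1/4\le\beta^k\le1/e$. Define
\[
r_i=\sum_{j=1}^d\min\Bigl\{1,\frac{\sigma_i}{\sigma_j}\Bigr\},\qquad
r=r_1=\frac{\tr\Sigma^{-1}}{\|\Sigma^{-1}\|}.
\]
Then $\max\{i,r\}\le r_i\le d$. The effective rank $r$ is large when the small eigenvalues form a bulk, and this is compatible with any condition number. For example, the power law with eigenvalues $1,2^{-a},\dots,d^{-a}$ has $r\ge d/(a+1)$. The identity plus $j$ arbitrarily large spikes has $r\ge d-j$.

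\section{The expected step is a natural gradient}\label{sec:mean}

First we freeze the iterate at $w$, and let $(\hat m,\hat\Sigma)$ be the stationary solution of~\eqref{eq:estimates}. Put
\[
P=\E\bigl[(\hat\Sigma+\eps I)^{-1/2}\bigr].
\]

\begin{theorem}[The exponent doubles]\label{thm:mean}
We have $\E[(\hat\Sigma+\eps I)^{-1/2}\hat m]=P\,\nabla\ell(w)$. The matrix $P$ is diagonal in any orthonormal eigenbasis of $\Sigma$, with entries $p_1,\dots,p_d$. Let $K=\lceil30k\log(2\kappa d)\rceil$.
\begin{enumerate}[(i)]
\item \emph{Negligible stabilizer.} If $\eps\le\beta^d\sigma_1$, then
\[
\Bigl|\frac{\sigma_ip_i}{\sigma_dp_d}-1\Bigr|\le\frac{CK}{r_i}\qquad\text{for every $i$ with } r_i\ge CK .
\]
\item \emph{Larger stabilizer.} Let $\tau>0$ and an integer $n\le d-K$ satisfy $n\ge C\bigl(\tr[\Sigma(\Sigma+\tau I)^{-1}]+\log(2\kappa d)\bigr)$. If $\eps\le\beta^{n+K}\sigma_1$, then
\[
\Bigl|\frac{\sigma_ip_i}{\sigma_dp_d}-1\Bigr|\le\frac{C\tau}{\sigma_i}\qquad\text{for every $i$ with }\sigma_i\ge C\tau .
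\]
\end{enumerate}
\end{theorem}

The proofs of this and all later statements are in the appendix.

Exact whitening would make $p_i$ proportional to $\sigma_i^{-1/2}$. Since $r_i\ge i$, part~(i) makes it nearly proportional to $\sigma_i^{-1}$ outside the $O(K)$ quietest directions, whatever the spectrum. If $r\ge CK$, then $P$ lies between $(1\pm CK/r)\sigma_dp_d\Sigma^{-1}$ in the semidefinite order.

Part~(ii) shows that the effect does not need an exponentially small $\eps$. The stabilizer limits the number of gradients that the method remembers to about $k\log(\sigma_1/\eps)$, and the natural gradient survives in the leading directions. For a power law with fixed $a>1$, it survives in $\Omega(n)$ of them.

With a long memory, the method does whiten.

\begin{proposition}[Long memory gives whitening]\label{prop:long}
For Gaussian noise and $\eps=0$, we have $\Sigma^{-1/2}\preceq P\preceq4\beta^{-d/2}\Sigma^{-1/2}$. In particular, $p_1/p_d\ge\kappa/2$ forces $\beta^{-d}\ge\kappa/64$.
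\end{proposition}

Suppose that $r$ is proportional to $d$ and that $\kappa\ge d$. Then the two results together place the onset of natural gradient behavior at
\[
d(1-\beta)\asymp\log\kappa .
\]

\paragraph{Relation to the Bayesian viewpoint.}
The Normal-Inverse-Wishart prior of~\cite{pgo} is proper when $\beta/(1-\beta)>2d+1$. In that range Proposition~\ref{prop:long} puts $P$ within a factor 6 of $\Sigma^{-1/2}$, which confirms the whitening interpretation. Theorem~\ref{thm:mean} describes the same recursion far inside the improper range, where a fixed $\beta$ and a large $d$ place it.

\section{Convergence without the condition number}\label{sec:convergence}

We now let the iterates move. Write $\|x\|_A^2=x^\top Ax$ and $\ell^*=\inf\ell>-\infty$. We measure the loss in the metric of the natural gradient, and assume that for all $w,w'$,
\begin{equation}\label{eq:class}
\|\nabla\ell(w)-\nabla\ell(w')\|_{\Sigma^{-1}}\le L\|w-w'\|_\Sigma,\qquad
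\|\nabla\ell(w)\|_{\Sigma^{-1}}^2\ge2\nu\,(\ell(w)-\ell^*).
\end{equation}
Here $L>0$ and $0\le\nu\le L$. The second inequality is the Polyak--\L{}ojasiewicz (PL) condition, which is void when $\nu=0$. Both hold if $\nu\Sigma\preceq\nabla^2\ell\preceq L\Sigma$. The noisy quadratic model of neural network training~\cite{nqm}, in which the Hessian equals $\Sigma$, has $L=\nu=1$. Fix $\Delta\ge\ell(w_1)-\ell^*$.

\subsection{Algorithm and rates}

Let $T\ge4d$ be a multiple of $2d$, and take any $\Lambda\ge\log(\kappa T(1+L\Delta))$. Run~\eqref{eq:estimates}--\eqref{eq:method} from $\hat m_0=0$ and $0\preceq\hat\Sigma_0\preceq e^\Lambda\Sigma$, with $0\le\eps\le\beta^{2d}\sigma_1$. We parametrize the learning rate by an effective step size $\gamma$:
\begin{equation}\label{eq:eta}
\eta=\gamma\,(1-\beta)\,\beta^{d/2}\sqrt{d\,\tr\Sigma^{-1}} .
\end{equation}
The first $2d$ iterations are a warm-up with $\eta_t=0$. After that we consider two schedules.
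\begin{itemize}
\item \emph{Constant:} $\eta_t=\eta$.
\item \emph{Pulsed:} $\eta_t=2d\eta$ if $2d$ divides $t$, and $\eta_t=0$ otherwise. For this schedule we also require $k\ge d/\Lambda^4$.
\end{itemize}

\begin{theorem}[Natural gradient rates]\label{thm:rates}
Assume~\eqref{eq:noise}, \eqref{eq:class} and $\Lambda\le k\le c_0r/\Lambda$. Each of the following bounds holds with probability at least $1-e^{-\Lambda}$.
\begin{enumerate}[(i)]
\item \emph{Nonconvex losses.} Let $\Delta_1=1+L\Delta$ and $\gamma=L^{-1}\sqrt{\Delta_1/(\Lambda^7dT)}$. Suppose $T\ge C\Lambda^7d^2\Delta_1(d+\Delta_1)$ for the constant schedule, or $T\ge C\Lambda^7d\Delta_1$ for the pulsed one. Then
\[
\frac1T\sum_{t=1}^T\|\nabla\ell(w_t)\|^2_{\Sigma^{-1}}\le C\sqrt{\frac{\Lambda^7\,d\,\Delta_1}{T}} .
\]
\item \emph{PL losses.} Let $\nu>0$, $Q=L/\nu$ and $C_*\Lambda\le\nu\gamma T\le2C_*\Lambda$. Suppose $T\ge C\Lambda^8Qd^{3/2}\sqrt{d+Q+L\Delta}$ for the constant schedule, or $T\ge C\Lambda^8Qd$ for the pulsed one. Then
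\[
\ell(w_{T+1})-\ell^*\le C\Lambda^8\,\frac{L\,d}{\nu^2\,T}.
\]
\end{enumerate}
\end{theorem}

The condition number enters only through the logarithm $\Lambda$. Up to logarithms, these are the standard rates~\cite{ghadimi,karimi} of SGD under Gaussian noise when it is preconditioned by the true $\Sigma^{-1}$. Heavy tails change only the constants, although the update was derived from a Gaussian likelihood and uses no clipping.

\paragraph{Optimality.}
For $\ell(w)=\frac12\|w-w^*\|_\Sigma^2$ with Gaussian noise, each gradient is equivalent to one draw from $\mathcal N(\Sigma^{1/2}w^*,I)$. The minimax expected excess loss is thus $d/(2T)$, even if $\Sigma$ is known. Part~(ii) attains this order up to logarithms. With the pulsed schedule it does so from $T=\tilde O(d)$ onwards.

\paragraph{Why the noise stays small.}
The momentum averages only about $k$ gradients, so it may be surprising that the method is statistically efficient. There are two reasons. The first is centering. On the subspace that dominates $\hat\Sigma_t^{-1}$, roughly the last $d$ gradients all have the same projection. There the momentum agrees with their long average, whose variance is of order $1/d$. The second reason is that this subspace changes quickly. Steps that share most of their gradients are nevertheless weakly correlated (Lemma~\ref{lem:sums}).

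\subsection{Comparison with exact whitening}

Consider the methods that are given the true covariance and take the form
\begin{equation}\label{eq:ideal}
w_{t+1}=w_1-\Sigma^{-1/2}\sum_{s\le t}a_{ts}\,g_s ,
\end{equation}
with real coefficients $a_{ts}$. This covers Whitened SGD from~\cite{pgo}, together with every schedule of learning rates and momentum coefficients, and iterate averaging.

\begin{proposition}[Exact whitening is slow]\label{prop:ideal}
For $\sigma\in[1,\kappa]$, let $\Sigma=\diag(1,\dots,1,\sigma)$, $\ell(w)=\frac12\|w\|_\Sigma^2$ and $w_1=e_d/\sqrt\sigma$, with Gaussian noise. Let $T\le\kappa^{1/4}/4$. For any coefficients $a_{ts}$ that do not depend on $\sigma$, there is a $\sigma$ for which~\eqref{eq:ideal} has $\ell(w_{T+1})\ge1/8$ with probability at least $1/2$.
\end{proposition}

In this family $r=\tr\Sigma^{-1}\in[d-1,d]$, so one choice of $(\beta,\eta)$ satisfies Theorem~\ref{thm:rates}(ii) for all $\sigma$ at once. Take $\kappa$ large and $d=\lceil C\log^2\kappa\rceil$. Whitened Momentum then reaches loss $1/100$ in a number of steps that is polylogarithmic in $\kappa$. Replacing its estimate by the true covariance makes it exponentially slower in the worst case over the family.

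\section{Conclusions, limitations and future work}

In high dimension, Whitened Momentum is a randomized natural gradient method. This gives it nearly optimal rates and a provable advantage over the procedure that it was meant to approximate.

Our results concern the full covariance recursion. They do not cover Centered Adam or the MN and MND methods of~\cite{pgo}, and we have run no experiments. An $m\times n$ gradient supplies $n$ samples to its row factor, so we would expect a similar effect in MN for very tall layers, where $m(1-\beta)\gg n$. We have not proved this.

We assume elliptical noise with a fixed $\Sigma$, and Theorem~\ref{thm:rates} needs a large effective rank $r$. The learning rate~\eqref{eq:eta} depends on the scalar $\tr\Sigma^{-1}$ and contains the factor $\beta^{d/2}$. This factor is only polynomially small when $k$ is of order $d/\Lambda$, but shorter memories call for high precision. Theorem~\ref{thm:mean}(ii) suggests that a stabilized method behaves like damped natural gradient descent, and its convergence rate remains open. So does the question of whether the constant schedule reaches the rate $d/T$ after $\tilde O(d)$ steps, where our bound needs $\tilde O(d^2)$.

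\appendix

\section{Extended background}\label{app:background}

\paragraph{Convergence of adaptive methods.}
Full-matrix AdaGrad has general guarantees~\cite{adagrad,gratton}, which use its growing uncentered accumulator. Staib et al.~\cite{staib} analyze moving averages by showing that they track an ideal preconditioner. By Proposition~\ref{prop:ideal}, a reduction to exact whitening cannot yield Theorem~\ref{thm:rates}. Centered diagonal methods are analyzed in~\cite{adabelief,mvn}. The response of Muon to anisotropic sampling noise is studied in~\cite{paquette,chen}.

\paragraph{Statistically efficient methods.}
Averaged SGD attains the rate $d/T$ asymptotically~\cite{polyak}. Its finite-time bound for least squares~\cite{bach} involves the Euclidean distance to the minimizer, which can hide a factor $\kappa$. Methods that explicitly invert a covariance estimate~\cite{amari,tonga} are designed to remove this factor. Our contribution is that~\eqref{eq:method} removes it too, with its square root and an estimate that is far from consistent.

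\paragraph{Random subspaces.}
In addition to~\cite{dllm}, averages of inverses over random subspaces appear in~\cite{mts}. Directions on which all samples of a class have the same projection are known in classification as data piling~\cite{ahn}. In those works the subspace is chosen explicitly. Here it arises from the weights, passes through a matrix square root, and is coupled to the iterates. Our treatment of dependence over time adapts the idea of dyadic martingale approximation~\cite{peligrad}, and our treatment of the moving iterates uses a discrete Girsanov change of measure.

\section{Derivations and proofs for the model of Section~\ref{sec:model}}\label{app:model}

We use three standard facts~\cite{bhatia}. The matrix square root is operator monotone and concave. The inverse square root is operator convex. Finally, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$.

At a frozen iterate, index the gradients by their age $s=0,1,\dots$ and multiply them by $\Sigma^{-1/2}$. This gives i.i.d.\ samples $z_s=\mu+\rho_s\zeta_s$, where $\mu=\Sigma^{-1/2}\nabla\ell(w)$. For a window of length $N\le\infty$, set
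\[
\omega_s=\frac{\beta^s}{k},\qquad
\hat z=\frac{\sum_{s<N}\omega_sz_s}{\sum_{s<N}\omega_s},\qquad
W=\sum_{s<N}\omega_s(z_s-\hat z)(z_s-\hat z)^\top .
\]
For $N=\infty$ the series converge almost surely, by~\eqref{eq:noise} and Borel--Cantelli, and then $\hat m=\Sigma^{1/2}\hat z$ and $\hat\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$. The matrix $W$ depends on neither $\mu$ nor $\Sigma$, its law is rotation invariant, and
\begin{equation}\label{eq:variational}
\theta^\top W\theta=\min_{a\in\R}\sum_{s<N}\omega_s(\theta^\top z_s-a)^2 .
\end{equation}

For $1\le n<N$, let $v=(\rho_0^{-1},\dots,\rho_n^{-1})^\top$, and let $Z$ have rows $z_s^\top/\rho_s$ for $0\le s\le n$. Define
\[
\bar z=Z^\top v/\|v\|^2,\qquad X=Z-v\bar z^\top,\qquad S_n=X^\top X,\qquad \psi_n=\max_{s\le n}\rho_s^{-2}.
\]

\begin{lemma}[Wishart structure]\label{lem:wishart}
\leavevmode
\begin{enumerate}[(i)]
\item $S_n$ is a standard Wishart matrix with $n$ degrees of freedom, independent of the scales. Moreover, $W\succeq\omega_nS_n/\psi_n$ and $\E\psi_n\le M(n+1)$.
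\item If $n\le d-2$, then $\cV_n=\ker S_n=\{z_s-z_0:s\le n\}^\perp$ is a uniform subspace of dimension $d-n$, and the pseudoinverse satisfies $\E\|S_n^+\|\le d$. If $n\ge d+2$, then $\E S_n^{-1}=I/(n-d-1)$.
\item If $n\ge d$ and $y=XS_n^{-1}\bar z$, then
\[
\hat z^\top W^{-1}\hat z\le\sum_{s\le n}\frac{a_s^2}{\omega_s},\qquad a_s=v_s\Bigl(\frac{v_s}{\|v\|^2}-y_s\Bigr).
\]
Given the scales, $\bar z\sim\mathcal N(\mu,I/\|v\|^2)$, the direction of $y$ is uniform in $v^\perp$, and $\|y\|^2=\|\bar z\|^2/\chi^2_{n-d+1}$ with the chi-square variable independent of $\bar z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the scales. Then $Z$ is $v\mu^\top$ plus a standard Gaussian matrix. Hence the columns of $X$ are independent standard Gaussian vectors in $v^\perp$, independent of $\bar z$. The distributional claims are now classical Wishart facts~\cite[Section~3.2]{muirhead}, including $\E\tr S_n^+=n/(d-n-1)$ for $n\le d-2$. We also have $\theta^\top S_n\theta=\min_a\sum_{s\le n}\rho_s^{-2}(\theta^\top z_s-a)^2$. This identifies the kernel and, with~\eqref{eq:variational}, gives the bound on $W$. The bound on $\psi_n$ follows from $\E\rho_s^{-2}\le M$.

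For (iii), $v^\top y=0$ and $Z^\top y=\bar z$ give $\sum a_s=1$ and $\sum a_sz_s=0$. Thus $\theta^\top\hat z=-\sum a_s\theta^\top(z_s-\hat z)$. Cauchy--Schwarz gives $(\theta^\top\hat z)^2\le(\sum a_s^2/\omega_s)\,\theta^\top W\theta$ for every $\theta$.
\end{proof}

\begin{lemma}[Small eigenvalues]\label{lem:small}
If $d\ge2\lceil k\rceil$ and $N>d$, then with probability at least $1/2$ we have $\lambda_{\min}(W)\le C\beta^d$ and $\tr W^{-1/2}\ge ck\beta^{-d/2}$.
\end{lemma}

\begin{proof}
Let $j=\lceil k\rceil$ and $n=d-2j$. Call an index $n+i$ with $i\ge0$ \emph{large} if $\rho_{n+i}^2>C'\beta^{-i/2}$. By~\eqref{eq:noise}, the expected number of large indices is at most $2(C')^{-1/(2M)}\sum_i\beta^{i/(4M)}$, which is at most $k/4$ for a suitable constant $C'$. So there are at most $j$ of them with probability at least $3/4$.

Condition on such scales, and on the $\zeta_s$ with $s<n$ or $s$ large. Choose orthonormal $\theta_1,\dots,\theta_j$ orthogonal to these $\zeta_s$. By~\eqref{eq:variational}, $W\preceq\sum\omega_s\rho_s^2\zeta_s\zeta_s^\top$. Each $\theta_l^\top W\theta_l$ therefore has conditional mean at most $C'\sum_i\omega_{n+i}\beta^{-i/2}\le C\beta^d$. With conditional probability at least $3/4$, their average is at most $4C\beta^d$. This bounds $\lambda_{\min}(W)$. Two applications of Jensen's inequality give $\tr W^{-1/2}\ge\sum_l(\theta_l^\top W\theta_l)^{-1/2}\ge j(4C\beta^d)^{-1/2}$.
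\end{proof}

\begin{lemma}[Random compression]\label{lem:compress}
Let $\Pi$ be the projection onto a uniform $K$-dimensional subspace of $\R^d$. Fix a unit vector $e$ and a matrix $0\preceq D\preceq I$ with $\tr D\ge CK$. With probability at least $1-5e^{-K}$,
\[
\frac{\tr D}{2d}\,\Pi\preceq\Pi D\Pi\preceq\frac{2\tr D}{d}\,\Pi,\qquad\|\Pi e\|^2\le\frac{7K}{d}.
\]
\end{lemma}

\begin{proof}
Realize the subspace as the range of a standard Gaussian $d\times K$ matrix $Y$. For a fixed unit $x$, \cite[Lemma~1]{lm} gives $|x^\top Y^\top DYx-\tr D|\le4\sqrt{K\tr D}+8K$ with probability at least $1-2e^{-4K}$. A union bound over a $\frac14$-net of size $9^K$ gives $\|Y^\top DY-(\tr D)I\|\le\frac14\tr D$ with probability at least $1-2e^{-K}$. The same holds with $D=I$, and taking ratios proves the first claim. For the second, $\|\Pi e\|^2\le\frac{4}{3d}\|Y^\top e\|^2$, and $\|Y^\top e\|^2\le5K$ with probability at least $1-e^{-K}$.
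\end{proof}

\section{Derivations and proofs of Section~\ref{sec:mean}}

\subsection{Proof of Theorem~\ref{thm:mean}}

Take $N=\infty$. After rotating and rescaling, $\Sigma$ is diagonal and $\sigma_1=1$.

\step{Step 1: Linearity.}
Lemma~\ref{lem:wishart} with $n=d+2$ gives $\E\|W^{-1}\|\le Ckd^2\beta^{-d}$, so $P$ is finite. Part~(iii) of the lemma gives $a_s^2\le2+2\|v\|^2\|\bar z\|^2/\chi_3^2$, which is integrable. Since $\|(\hat\Sigma+\eps I)^{-1/2}\hat m\|^2\le\hat z^\top W^{-1}\hat z$, the step is integrable too. Negating every $\zeta_s$ preserves $\hat\Sigma$ and negates $\hat m-\nabla\ell(w)$, which proves the first identity. Negating a single coordinate of every $\zeta_s$ shows that $P$ is diagonal.

\step{Step 2: A resolvent formula.}
In case (i), put $n=d-K$. Let $\xi=2\kappa d$ and $\bar\eps=\max\{\eps,\beta^d\}$. In both cases $\bar\eps\le\beta^{n+K}$ and $2\lceil k\rceil\le K\le d$. We have $\sigma_jp_j=\E A(\Sigma)_{jj}$, where
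\begin{equation}\label{eq:resolvent}
A(\Sigma)=\Sigma^{1/2}(\hat\Sigma+\eps I)^{-1/2}\Sigma^{1/2}=\frac2\pi\int_0^\infty\bigl(W+(\eps+x^2)\Sigma^{-1}\bigr)^{-1}dx .
\end{equation}
The integral shows that $(W+\eps I)^{-1/2}\preceq A(\Sigma)\preceq\kappa(W+\eps I)^{-1/2}$. Step 1, Lemma~\ref{lem:small} and rotation invariance then give
\begin{equation}\label{eq:Asize}
\E\|A(\Sigma)\|^2\le C\xi^3/\bar\eps,\qquad\E A(\Sigma)_{dd}\ge c\,\xi^{-1}\bar\eps^{-1/2}.
\end{equation}

\step{Step 3: One coordinate has little influence.}
Let $\lambda_0=\xi^8\bar\eps$. In case (i), define $\tau=56K\sigma_i/r_i$. We claim that with probability at least $1-C\xi^{-9}$,
\begin{equation}\label{eq:influence}
e_je_j^\top\preceq\tau\bigl(W/\lambda_0+\Sigma^{-1}\bigr)\qquad\text{for }j\in\{i,d\}.
\end{equation}
By Markov's inequality, we may assume that $\psi_n\le\xi^{10}$ and $\|S_n^+\|\le\xi^{10}$. Let $\Pi$ project onto $\cV_n$. Since $\beta^{-K}\ge\xi^{30}$ and $k\le\xi$, Lemma~\ref{lem:wishart}(i) gives
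\[
W/\lambda_0\succeq\xi^{11}S_n\succeq\xi(I-\Pi).
\]

In case (i), apply Lemma~\ref{lem:compress} to $D=\diag(\min\{1,\sigma_i/\sigma_l\})_{l\le d}$, which satisfies $\tr D=r_i$ and $D\preceq\sigma_i\Sigma^{-1}$. For any $\theta$, write $\theta'=(I-\Pi)\theta$. Then
\[
\theta_j^2\le\frac{14K}{d}\|\Pi\theta\|^2+2\|\theta'\|^2
\le\frac{56K}{r_i}\bigl(\theta^\top D\theta+\|\theta'\|^2\bigr)+2\|\theta'\|^2
\le\tau\,\theta^\top\Sigma^{-1}\theta+3\|\theta'\|^2 .
\]
As $\tau\xi\ge3$, this proves~\eqref{eq:influence}.

In case (ii), let $D=\Sigma(\Sigma+\tau I)^{-1}$. We use the following consequence of~\cite{kl}: if $0\preceq D\preceq I$, $t\ge1$ and $n\ge C(\tr D+t)$, then the empirical second moment of $n$ draws from $\mathcal N(0,D)$ is within $1/2$ of $D$ in operator norm, with probability at least $1-e^{-t}$. With $t=9\log\xi$ we get $D^{1/2}(S_n/n)D^{1/2}\succeq D-I/2$, that is, $I\preceq2S_n/n+\tau\Sigma^{-1}$. The hypothesis gives $\tr D\le d/2$, which forces $\tau\ge1$. So~\eqref{eq:influence} holds again.

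\step{Step 4: Exchanging two eigenvalues.}
Let $\Sigma'$ be $\Sigma$ with its entries $i$ and $d$ exchanged. The law of $W$ is permutation invariant, so $\sigma_ip_i=\E A(\Sigma')_{dd}$. Also,
\[
(\Sigma')^{-1}-\Sigma^{-1}=(\sigma_i^{-1}-\sigma_d^{-1})(e_de_d^\top-e_ie_i^\top).
\]
On the event~\eqref{eq:influence}, for every $\lambda\le\lambda_0$ the matrix $W+\lambda(\Sigma')^{-1}$ therefore lies between $(1\pm\tau/\sigma_i)(W+\lambda\Sigma^{-1})$. The hypotheses give $\tau/\sigma_i\le1/2$. So for $\eps+x^2\le\lambda_0$, the $(d,d)$ entries of the two integrands in~\eqref{eq:resolvent} agree up to a factor $1\pm2\tau/\sigma_i$.

The range $\eps+x^2>\lambda_0$ contributes at most $C\kappa/\sqrt{\lambda_0}\le C\xi^{-3}\bar\eps^{-1/2}$ to either integral. By Cauchy--Schwarz and~\eqref{eq:Asize}, the failure of~\eqref{eq:influence} also contributes at most $C\xi^{-3}\bar\eps^{-1/2}$ to either expectation. Dividing by the lower bound in~\eqref{eq:Asize} gives
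\[
\Bigl|\frac{\sigma_ip_i}{\sigma_dp_d}-1\Bigr|\le\frac{2\tau}{\sigma_i}+C\xi^{-2}\le\frac{C\tau}{\sigma_i},
\]
because $\tau/\sigma_i\ge1/\xi$ in both cases. \qed

\subsection{Proof of Proposition~\ref{prop:long}}

By~\eqref{eq:variational}, $\E W\preceq I$. Lemma~\ref{lem:wishart} with $n=d+1+\lceil k\rceil$ gives $\E W^{-1}\preceq\beta^{-n}I\preceq16\beta^{-d}I$. Operator convexity and concavity now give
\[
\Sigma^{-1/2}\preceq(\E\hat\Sigma)^{-1/2}\preceq P\preceq(\E\hat\Sigma^{-1})^{1/2}\preceq4\beta^{-d/2}\Sigma^{-1/2}.
\]
Hence $p_1/p_d\le4\beta^{-d/2}\sqrt\kappa$, which gives the last claim. \qed

\section{Derivations and proofs of Section~\ref{sec:convergence}}

Assume $\Lambda\le k\le c_0r/\Lambda$. In this appendix we set $K=\lceil C_1k\Lambda\rceil$ and $N=d+K$, so that $\beta^K\le e^{-C_1\Lambda}$. In expressions $e^{C\Lambda}$, the constant does not depend on $C_1$. Thus $\beta^{K/4}e^{C\Lambda}$ is as small a power of $e^{-\Lambda}$ as we need once $C_1$ is large. We choose $c_0$ last. This makes $r/K$, and also $\Lambda\ge\log d$, larger than any other constant. Recall that $d,T,\kappa,L\Delta\le e^\Lambda$. We call an event \emph{likely} if it has probability at least $1-Ce^{-12\Lambda}$.

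Let $\bar\Sigma=(\tr\Sigma^{-1}/d)\,\Sigma$. For $J\succeq0$, define
\[
\Phi(J)=\bar\Sigma^{1/2}\bigl(\bar\Sigma^{-1/2}J\bar\Sigma^{-1/2}\bigr)^{1/2}\bar\Sigma^{1/2}.
\]
Since $\|\bar\Sigma^{-1}\|\ge1$, we have
\begin{equation}\label{eq:Phi}
\Phi(J)\bar\Sigma^{-1}\Phi(J)=J,\qquad\|\Phi(J)-\Phi(J')\|\le\kappa\|J-J'\|^{1/2}.
\end{equation}
Put $x_t=\Sigma^{1/2}w_t$ and $F(x)=\ell(\Sigma^{-1/2}x)$. Then $F$ is $L$-smooth and $\nu$-PL in the Euclidean norm, and $z_t=\Sigma^{-1/2}g_t=\nabla F(x_t)+\rho_t\zeta_t$. By~\eqref{eq:eta}, the method becomes
\begin{equation}\label{eq:whitened}
x_{t+1}=x_t-\gamma\,\frac{\eta_t}{\eta}\,u_t,\qquad u_t=\frac dk\,\Phi\bigl(\beta^d(W_t^\star)^{-1}\bigr)z_t^\star,
\end{equation}
where $z_t^\star=\Sigma^{-1/2}\hat m_t$ and $W_t^\star=\Sigma^{-1/2}(\hat\Sigma_t+\eps I)\Sigma^{-1/2}$. After the warm-up, $W_t^\star\succ0$ almost surely.

\subsection{One step at a frozen iterate}

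Consider a window of $N$ i.i.d.\ samples with center $\mu$, as in Appendix~\ref{app:model}, and let $G=1+\|\mu\|$. Let $\Pi$ project onto the $K$-dimensional space $\cV_{d-K}$, and define
\[
\bar W=\beta^{-d}W,\qquad J=\Pi\bar W^{-1}\Pi,\qquad B=\frac dk\,\Phi(J),\qquad U=C_2\Lambda G\sqrt{d/k}.
\]
Our surrogate for the step is
\[
\tilde u=B\hat z\cdot\mathbf 1\bigl\{\|B\mu\|\le U,\ \|B(\hat z-\mu)\|\le U\bigr\}.
\]
By~\eqref{eq:Phi}, $\Phi(J)$ and $J$ have the same range. Hence $\tilde u\in\cV_{d-K}$ and $\|\tilde u\|\le2U$ always.

\begin{lemma}[Size and mean of a step]\label{lem:step}
It is likely that $\tilde u=B\hat z$ and that
\begin{equation}\label{eq:regular}
\|\bar W^{-1}\|\le e^{C\Lambda},\qquad\|\bar W^{-1}-J\|\le\beta^{K/2}e^{C\Lambda}.
\end{equation}
Moreover, $\langle\mu,\E\tilde u\rangle\ge c_1\|\mu\|^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: The inverse is nearly of low rank.}
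Apply Lemma~\ref{lem:wishart} with $n=d+2$ and with $n=d-K$, followed by Markov's inequality. It is likely that $\|\bar W^{-1}\|\le e^{C\Lambda}$ and $\bar W\succeq\beta^{-K}e^{-C\Lambda}(I-\Pi)$. The latter means that
\begin{equation}\label{eq:offspace}
\|\bar W^{-1/2}(I-\Pi)\|^2\le\beta^Ke^{C\Lambda}.
\end{equation}
Since $\|\bar W^{-1}-J\|\le2\|\bar W^{-1/2}\|\,\|\bar W^{-1/2}(I-\Pi)\|$, we obtain~\eqref{eq:regular}. By Lemma~\ref{lem:compress} with $D=\sigma_1\Sigma^{-1}$, it is also likely that $\frac12\Pi\preceq\Pi\bar\Sigma^{-1}\Pi\preceq2\Pi$. Then~\eqref{eq:Phi} gives
\begin{equation}\label{eq:sandwich}
\tfrac12J\preceq\Phi(J)^2\preceq2J .
\end{equation}

\step{Step 2: The size of the step.}
Use Lemma~\ref{lem:wishart}(iii) with $n=d+\lceil Ck\rceil<N$. Each $\rho_s$ is at most $4^M$ with probability at least $1/2$, so Hoeffding's inequality makes $\|v\|^2\ge cd$ likely. By~\eqref{eq:noise}, by $k\ge\Lambda$, and by standard Gaussian and spherical tail bounds, the following are also likely:
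\[
\psi_n\le C\Lambda,\qquad\|\bar z\|\le CG,\qquad\chi^2_{n-d+1}\ge k,\qquad\max_sy_s^2\le C\Lambda\|y\|^2/d .
\]
Together they give $a_s^2\le C\Lambda^2G^2/(kd)$. Since $\sum_{s\le n}\omega_s^{-1}\le Ck^2\beta^{-d}$, we get
\[
\hat z^\top\bar W^{-1}\hat z\le C\Lambda^2G^2k/d .
\]
It is likely that $\|\hat z\|\le e^{C\Lambda}G$, so by~\eqref{eq:offspace} the same bound holds for $\hat z^\top J\hat z=\|\bar W^{-1/2}\Pi\hat z\|^2$. By~\eqref{eq:sandwich}, $\|B\hat z\|\le U$ is likely for large $C_2$. The reflection $z_s\mapsto2\mu-z_s$ preserves both $B$ and the law of the samples, so $\|B(2\mu-\hat z)\|\le U$ is likely too. These two bounds imply $\tilde u=B\hat z$.

\step{Step 3: The mean of the step.}
The reflection preserves the indicator in $\tilde u$ and negates $B(\hat z-\mu)$. Thus $\langle\mu,\E\tilde u\rangle$ is the expectation of the nonnegative variable $\mu^\top B\mu$ over a likely event. By Lemma~\ref{lem:small} and~\eqref{eq:regular}, with probability at least $1/3$,
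\[
\tr J^{1/2}\ge\tr\bar W^{-1/2}-d\,\|\bar W^{-1}-J\|^{1/2}\ge ck .
\]
The law of $J$ is rotation invariant. Given its spectrum, $\mu^\top J^{1/2}\mu$ has mean $\|\mu\|^2\tr J^{1/2}/d$, and its second moment is at most three times the square of its mean. By the Paley--Zygmund inequality, it is at least half its mean with conditional probability at least $1/12$. Finally, \eqref{eq:sandwich} implies $\Phi(J)\succeq J^{1/2}/\sqrt2$. So with probability at least $1/40$, the indicator equals one and $\mu^\top B\mu\ge c\|\mu\|^2$.
\end{proof}

\subsection{Sums of steps at a frozen iterate}

From now on, samples are indexed by time.

\begin{lemma}[Decorrelation]\label{lem:sums}
Let $z_t$, $-2d<t\le2d$, be i.i.d.\ with center $\mu$. For $1\le t\le2d$, compute $\tilde u_t$ from the window $z_t,\dots,z_{t-N+1}$. There is a set $\cE$ of sample sequences, of probability at least $1-e^{-8\Lambda}$, on which every such window satisfies~\eqref{eq:regular} and $\tilde u=B\hat z$, and
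\[
\max_{j\le2d}\Bigl\|\sum_{t=1}^j\tilde u_t\Bigr\|\le C_3\Lambda^3dG .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} and a union bound handle the individual windows. It remains to bound the sums.

\step{Step 1: Conditioning on the youngest samples.}
Let $\E_n\tilde u_t=\E[\tilde u_t\mid z_s,\ s>t-n]$. We claim that
\begin{equation}\label{eq:mixing}
\|\E_n\tilde u_t\|\le2U\sqrt{\frac{K+1}{d-n}}\qquad\text{for }0\le n\le d-K .
\end{equation}
The vector $\tilde u_t$ is orthogonal to all differences among its $d-K+1$ youngest samples. Split these samples into the youngest $n$ and the rest. Let $\cV$ be the orthogonal complement of the differences within the first group. Let $\cV'\subseteq\cV$ be the subspace that is also orthogonal to the differences within the second group. Then $\tilde u_t\in\cV'$, $\dim\cV\ge d-n$ and $\dim\cV'\le K+1$.

The differences within the second group have a rotation invariant law and are independent of the conditioning. Hence $\cV'$ is conditionally uniform in $\cV$. For a unit vector $e$, the squared norm of its projection onto $\cV'$ thus has conditional mean at most $(K+1)/(d-n)$. Cauchy--Schwarz proves~\eqref{eq:mixing}.

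\step{Step 2: A dyadic decomposition.}
Let $n_0=N$ and $n_l=\max\{d-2^lK,0\}$ for $l\ge1$. Let $l_*\le C\Lambda$ be the first index with $n_{l_*}=0$. Then
\[
\tilde u_t=\E\tilde u_t+\sum_{l<l_*}V_{t,l},\qquad V_{t,l}=\E_{n_l}\tilde u_t-\E_{n_{l+1}}\tilde u_t .
\]
We have $\|V_{t,l}\|\le CU2^{-l/2}$, by~\eqref{eq:mixing} for $l\ge1$ and trivially for $l=0$. The gap $m_l=n_l-n_{l+1}$ is at most $\min\{3\cdot2^lK,2d\}$. The variable $V_{t,l}$ is a function of the samples after time $t-n_l$, and has mean zero given the samples after time $t+m_l-n_l$. So each residue class of $t$ modulo $m_l$, read backwards in time, is a martingale difference sequence with at most $4d/m_l$ terms.

We use Pinelis's inequality~\cite[Theorem~3.5]{pinelis}: a sum of $n$ martingale differences in a Hilbert space, each of norm at most $a$, exceeds $x$ in norm with probability at most $2\exp(-x^2/(2na^2))$. Take a union bound over $j$, $l$ and the classes. It is likely that for all $j$ and $l$,
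\[
\Bigl\|\sum_{t=1}^jV_{t,l}\Bigr\|\le m_l\cdot CU2^{-l/2}\sqrt{\Lambda d/m_l}\le CU\sqrt{\Lambda dK}.
\]
By~\eqref{eq:mixing} with $n=0$, the means contribute at most $CU\sqrt{dK}$. Summing over $l$ gives $C\Lambda U\sqrt{\Lambda dK}\le C_3\Lambda^3dG$.
\end{proof}

\subsection{Moving iterates}

We first treat a general step size. Define
\[
h=L\gamma d,\qquad\alpha=\Lambda^7h,\qquad\phi=\alpha+\vartheta,\qquad H=\min\{L\gamma T,\ L/\nu\},
\]
where $L/0=\infty$, and where $\vartheta=d\alpha^2$ for the constant schedule and $\vartheta=0$ for the pulsed one.

\begin{proposition}[General step size]\label{prop:general}
Suppose that $L\gamma T\ge1$ and $\alpha+\vartheta(1+L\Delta+\phi H)\le c_0$. With probability at least $1-e^{-\Lambda}$,
\begin{align*}
\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2&\le C\Bigl(\frac{\Delta}{\gamma T}+\phi\Bigr)&&\text{if }\nu=0,\\
F(x_{T+1})-\ell^*&\le C\Bigl(e^{-c\nu\gamma T}\Delta+\frac\phi\nu\Bigr)&&\text{if }\nu>0 .
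\end{align*}
\end{proposition}

\begin{proof}
Steps 1 to 5 concern the constant schedule. Note that $H\ge1$ and $e^{-\Lambda}\le1/T\le\phi\le c_0$.

Let block $b$ consist of the times $2db<t\le2d(b+1)$, for $0\le b\le b_*=T/(2d)-1$. Let $y_b=x_{2db+1}$ and $f_b=L(F(y_b)-\ell^*)$. Block $0$ is the warm-up, so $y_0=y_1$. For $b\ge1$, let $\cF_b$ be generated by the noise before block $b-1$, and define the $\cF_b$-measurable quantities
\[
\mu_b=\nabla F(y_{b-1}),\qquad G_b=1+\|\mu_b\|,\qquad D_b=C_3\Lambda^3dG_b,\qquad\Gamma_b=6L\gamma D_b .
\]
Then $\Gamma_b^2\le Ch\alpha G_b^2$, and in particular $\Gamma_b\le G_b/2$. Put
\[
q=c_3h\nu/L\le\tfrac12,\qquad R_b=(1-q)^bL\Delta+\phi H .
\]
Call block $b$ \emph{admissible} if $\|\mu_b\|^2\le AR_b$. The constants $c_3$ and $A$ are fixed in Steps 4 and 5. Only $c_0$ will depend on $A$. On an admissible block, $\vartheta G_b^2\le2(1+A)c_0$ is as small as we wish.

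\step{Step 1: Comparison with a frozen iterate.}
Condition on $\cF_b$, and suppose that block $b$ is admissible. For $t$ in blocks $b-1$ and $b$, let $\delta_t=(\nabla F(x_t)-\mu_b)/\rho_t$ if this vector has norm at most $\Gamma_b\sqrt{4M\Lambda}$, and let $\delta_t=0$ otherwise. Define
\[
z'_t=\mu_b+\rho_t(\zeta_t+\delta_t),\qquad
\mathcal L=\exp\Bigl(-\sum_t\bigl(\langle\delta_t,\zeta_t\rangle+\tfrac12\|\delta_t\|^2\bigr)\Bigr).
\]
The shift $\delta_t$ is determined by $\rho_t$ and the past. Under the measure with density $\mathcal L$, the $z'_t$ are therefore i.i.d.\ with center $\mu_b$. Moreover,
\[
\sum_t\|\delta_t\|^2\le\chi^2:=16dM\Lambda\Gamma_b^2\le C\Lambda^{-7}\vartheta G_b^2\le1 .
\]
Integrating one Gaussian at a time gives $\E\mathcal L^2\le e^{\chi^2}$ and $\E\mathcal L^{-1}\le e^{\chi^2}$. In particular $\E|\mathcal L-1|\le2\chi$. Let $\cE_b$ be the set from Lemma~\ref{lem:sums} for the center $\mu_b$. By Cauchy--Schwarz,
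\begin{equation}\label{eq:transfer}
\Pr(z'\notin\cE_b\mid\cF_b)\le\bigl(e^{-8\Lambda}\,\E\mathcal L^{-1}\bigr)^{1/2}\le2e^{-4\Lambda}.
\end{equation}
Compute the $\tilde u_t$ from $z'$, and let $X_b=\mathbf 1\{z'\in\cE_b\}\sum_{t\in\text{block }b}\langle\mu_b,\tilde u_t\rangle$. Then $|X_b|\le\|\mu_b\|D_b$. Lemma~\ref{lem:step} bounds $\E[\mathcal LX_b\mid\cF_b]$ from below, and so
\begin{align}
\E[X_b\mid\cF_b]&\ge2c_1d\|\mu_b\|^2-4dU\|\mu_b\|e^{-8\Lambda}-2\chi\|\mu_b\|D_b\notag\\
&\ge2c_1d\|\mu_b\|^2-de^{-\Lambda}\|\mu_b\|G_b-Cd\sqrt\vartheta\,\|\mu_b\|G_b^2
\ \ge\ c_1d\|\mu_b\|^2-Cd\phi .\label{eq:drift}
\end{align}
The last inequality uses $G_b^2\le2+2\|\mu_b\|^2$, the smallness of $\sqrt\vartheta\|\mu_b\|$, and Young's inequality. Set $Y_b=X_b-\E[X_b\mid\cF_b]$ on admissible blocks, and $Y_b=0$ on the others.

\step{Step 2: A good event.}
The variable $Y_b$ is $\cF_{b+2}$-measurable. So the even blocks and the odd blocks each form a martingale difference sequence, with $|L\gamma Y_b|\le Ch\Lambda^3\|\mu_b\|G_b$. Fix $j\le b_*$ and write $\pi_b=(1-q)^{j-b}$. For admissible $b\le j$ we have $\pi_bG_b^2\le2(1+AR_j)$.

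For each parity, apply Hoeffding's lemma conditionally to $-L\gamma\pi_bY_b$, with exponent $c/(h\Lambda^6(1+AR_j))$, and then apply Markov's inequality. Given the constant $c_2$ of Step 4, a small enough $c$ yields
\begin{equation}\label{eq:martingale}
-L\gamma\sum_{b=1}^j\pi_bY_b\le\frac{c_2h}{2}\sum_{b=1}^j\pi_b\|\mu_b\|^2+C\alpha(1+AR_j)
\end{equation}
with probability at least $1-2e^{-3\Lambda}$. The last term is at most $CR_j$, because $\alpha\le R_j$ and $A\alpha\le1$.

We work on the event that~\eqref{eq:martingale} holds for all $j$, that $z'\in\cE_b$ for all admissible $b$, and that $\rho_t^{-2}\le4M\Lambda$ and $\rho_t\|\zeta_t\|\le e^{C\Lambda}$ for all $t\le T$. By~\eqref{eq:noise}, \eqref{eq:transfer} and a union bound, it has probability at least $1-e^{-\Lambda}$. Steps 3 to 5 are deterministic on this event.

\step{Step 3: The surrogate tracks the true step.}
Suppose that blocks $1,\dots,b$ are admissible. We claim that
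\begin{equation}\label{eq:track}
\|\nabla F(x_t)-\mu_b\|\le\Gamma_b,\qquad\|u_t-\tilde u_t\|\le e^{-\Lambda},\qquad\|x_{t+1}-y_b\|\le2\gamma D_b
\end{equation}
for all $t$ in block $b$. We argue by induction on $t$ across these blocks.

If $b\ge2$, the claim for block $b-1$ gives $\|\mu_b-\mu_{b-1}\|\le G_{b-1}/2$, and so $D_{b-1}\le2D_b$. Hence every iterate from $y_{b-1}$ to $x_t$ lies within $6\gamma D_b$ of $y_{b-1}$. This also holds for $b=1$, as block $0$ does not move. Smoothness gives the first bound in~\eqref{eq:track} for all these iterates. Consequently no $\delta_s$ has been cut off, and $z_s=z'_s$ from the start of block $b-1$ through time $t$.

By admissibility, all samples so far have norm at most $e^{C\Lambda}$. The recursion~\eqref{eq:estimates} computes the mean and covariance of a mixture in which the initialization and all samples older than the window have total weight $\beta^N$. Thus the statistics $\hat z,W$ of the window ending at $t$ satisfy
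\[
\|z_t^\star-\hat z\|\le\beta^Ne^{C\Lambda},\qquad0\preceq W_t^\star-W\preceq\beta^Ne^{C\Lambda}I .
\]
Here we also used $\eps\Sigma^{-1}\preceq\beta^NI$. With~\eqref{eq:regular}, this gives $\|\beta^d(W_t^\star)^{-1}-J\|\le\beta^{K/2}e^{C\Lambda}$. Now~\eqref{eq:Phi} and~\eqref{eq:whitened} give $\|u_t-\tilde u_t\|\le\beta^{K/4}e^{C\Lambda}\le e^{-\Lambda}$. Since $z'\in\cE_b$, it follows that $\|x_{t+1}-y_b\|\le\gamma(D_b+2de^{-\Lambda})\le2\gamma D_b$. This proves~\eqref{eq:track}.

\step{Step 4: Descent over one block.}
Under the same hypothesis, smoothness and~\eqref{eq:track} give
\[
f_{b+1}\le f_b-L\gamma X_b+2he^{-\Lambda}\|\mu_b\|+\Gamma_b^2 .
\]
They also give
\begin{equation}\label{eq:gradients}
\|\nabla F(x_t)\|^2\le C(\|\mu_b\|^2+\phi)\qquad\text{for $t$ in block }b .
\end{equation}
By~\eqref{eq:drift} and $\Gamma_b^2\le Ch\alpha(1+\|\mu_b\|^2)$, we get $f_{b+1}\le f_b-2c_2h\|\mu_b\|^2+Ch\phi-L\gamma Y_b$ with $c_2=c_1/4$. The PL condition and~\eqref{eq:gradients} imply $(\nu/L)f_b\le C(\|\mu_b\|^2+\phi)$. For a small enough $c_3$, therefore,
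\begin{equation}\label{eq:descent}
f_{b+1}\le(1-q)f_b-c_2h\|\mu_b\|^2+Ch\phi-L\gamma Y_b .
\end{equation}

\step{Step 5: Every block is admissible.}
Suppose that blocks $1,\dots,j$ are admissible. Unroll~\eqref{eq:descent}, and use~\eqref{eq:martingale} and $h\sum_b\pi_b\le CH$. This gives
\begin{equation}\label{eq:final}
f_{j+1}+\frac{c_2h}{2}\sum_{b=1}^j\pi_b\|\mu_b\|^2\le C_4R_j ,
\end{equation}
where $C_4\ge1$ does not depend on $A$. Take $A=8C_4$. Smoothness implies $\|\nabla F(y_b)\|^2\le2f_b$. So blocks 1 and 2 are admissible, and~\eqref{eq:final} gives $\|\mu_{j+2}\|^2\le2C_4R_j\le AR_{j+2}$. By induction all blocks are admissible, and~\eqref{eq:final} holds for $j=b_*$.

If $\nu>0$, the claim follows from $y_{b_*+1}=x_{T+1}$, $qb_*\ge c\nu\gamma T$ and $H\le L/\nu$. If $\nu=0$, then $\pi_b=1$, and the claim follows from~\eqref{eq:gradients} and~\eqref{eq:final}. Here we use that the gradient during the warm-up equals $\mu_1$.

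\step{Step 6: The pulsed schedule.}
Now take $\mu_b=\nabla F(y_b)$, and let $\cF_b$ be generated by the noise before block $b$. Given $\cF_b$, the $2d\ge N$ samples of block $b$ are exactly i.i.d.\ with center $\mu_b$. So we take $z'=z$, $\mathcal L=1$ and $\chi=0$. Let $\tilde u$ be the surrogate for the last window of the block, let $\cE_b$ be the likely event of Lemma~\ref{lem:step} for that window, and let $X_b=2d\langle\mu_b,\tilde u\rangle\mathbf 1\{z\in\cE_b\}$. Since $d/k\le\Lambda^4$, we have $2d\|\tilde u\|\le4dU\le D_b$, provided that $C_3\ge4C_2$.

Thus~\eqref{eq:drift} holds with $\vartheta=0$, and Step 2 is unchanged. In Step 3 only the last time of each block needs to be considered, and the same truncation bound gives $\|y_{b+1}-y_b\|\le2\gamma D_b$. Step 4 is unchanged. In Step 5, \eqref{eq:final} now gives $\|\mu_{j+1}\|^2\le2f_{j+1}\le AR_{j+1}$, which closes the induction.
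\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

We check the hypotheses of Proposition~\ref{prop:general}.

In part (i), use the proposition with $\nu=0$. Here $\alpha=\sqrt{\Lambda^7d\Delta_1/T}$ is small under either schedule, and $H=L\gamma T=\Delta_1/\alpha\ge1$. For the constant schedule, the assumption on $T$ makes $\vartheta(d+\Delta_1)$ small. In particular $d\alpha\le1$, so $\phi\le2\alpha$ and $1+L\Delta+\phi H\le3\Delta_1$. The proposition therefore applies to both schedules, and its bound is at most $C\alpha$.

In part (ii), $L\gamma T\ge1$, $H\le Q$, and $\alpha\le2C_*\Lambda^8Qd/T$ is small. For the constant schedule, the assumption on $T$ makes $\vartheta(d+Q+L\Delta)$ small. Again $\phi\le2\alpha$, and the proposition applies. For large $C_*$ we have $e^{-c\nu\gamma T}\Delta\le e^{-\Lambda}\Delta\le1/(LT)$, so its bound is at most $C\Lambda^8Qd/(\nu T)$. \qed

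\subsection{Proof of Proposition~\ref{prop:ideal}}

With $x_t=\Sigma^{1/2}w_t$, the recursion~\eqref{eq:ideal} reads $x_{t+1}=e_d-\Sigma^{1/2}\sum_{s\le t}a_{ts}(x_s+\zeta_s)$. The last coordinate of $x_{T+1}$ is therefore Gaussian with mean $p(\sqrt\sigma)$. Here $p$ is a polynomial of degree at most $T$ that satisfies $p(0)=1$ and does not depend on $\sigma$. By the extremal property of Chebyshev polynomials,
\[
\max_{1\le x\le\sqrt\kappa}|p(x)|\ge\Bigl(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\Bigr)^T\ge1-\frac{2T}{\kappa^{1/4}}\ge\frac12 .
\]
Choose $\sigma$ so that $\sqrt\sigma$ attains the maximum. By the symmetry of the Gaussian law, the last coordinate has absolute value at least $1/2$ with probability at least $1/2$. On that event, $\ell(w_{T+1})=\frac12\|x_{T+1}\|^2\ge1/8$. \qed

\end{document}
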